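# How Far Can L-moment Interpolation Respect Stochastic Order?

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk measure computed from a distribution fitted to $k$ L-moments may assign less risk to a larger loss. We ask how far this can be prevented by the choice of the parametric family, among all families that cover the attainable L-moments, with or without unimodality. For value-at-risk and expected shortfall it cannot be prevented once $k\ge4$. The fall in fitted risk per unit rise of the mean is unbounded once $k\ge6$, or $k\ge8$ under unimodality. For every distortion with bounded difference quotients at the end points, we find the exact upper exponential growth rate, in $k$, of the least possible violation. Maximum entropy families attain this rate. The growth is subexponential if and only if the distortion extends holomorphically to the union of the unit discs centred at $0$ and $1$. For the exponential spectral measure with large risk aversion $\gamma$, monotone fits of order $k\ge4$ first appear at $k=(3.591\ldots+o(1))\gamma$.

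## 1 Introduction

In risk management a fitted distribution is usually an intermediate step. What is reported is a quantile of the fit, or a weighted average of its quantiles. A minimal requirement on such a procedure is that the reported risk should not fall when the losses rise.

The source paper [S] constructs maximum entropy families of quantile functions that interpolate every attainable vector of $k$ L-moments (Hosking (1990)). It then adds scale invariance, unimodality and parsimony without reducing the range of interpolation. The choice of the entropy, of the growth function and of several auxiliary parameters is left open. Related families are due to Hosking (2007). It is natural to ask whether this freedom can be used to obtain monotonicity as well.

Conflicts between descriptive measures and stochastic order go back at least to Borch (1969), for the mean and variance. Yitzhaki (1982) showed that the mean and the Gini mean difference, which are equivalent to the first two L-moments, behave better. In hydrology, Klemeš (2000) objected to the influence of small observations on fitted upper tails. Cont, Deguest and Scandolo (2010) proposed to study the fit and the risk measure as a single functional. The closest work we know is that of Aichele, Cialenco, Jelito and Pitera (2025). They represent law-invariant coherent estimators as suprema of L-estimators, and observe that the Gaussian plug-in expected shortfall is not monotone. These results leave open whether a better family would be monotone.

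We give lower bounds for all families that cover the attainable range, with no assumption of continuity or equivariance. For a distortion $\Phi$ with bounded difference quotients at $0$ and $1$, let $\eta_k$ be the least multiple of the mean that must be added to the fitted risk to make it monotone, optimized over the family. Our main result, Theorem 1, is the formula

$$\limsup_{k\to\infty}(1+\eta_k)^{1/k}=\max\Big\{1,\ \sup_{0\le a\le1}\frac{\max(a,1-a)}{R(a)}\Big\}.$$

Here $R(a)$ is the radius of convergence of $\Phi$ at $a$, and the right side is infinite if $\Phi$ is not analytic on $[0,1]$. The Boltzmann–Shannon family of [S] attains this rate. For unimodal data whose mode is at a prescribed quantile level, the formula is the same, and a variant of the unimodal family of [S] attains it. Thus no change of entropy, and no other interpolation method, improves the rate.

Several classical ideas are used. Uniqueness on the boundary of a moment space and the counting of sign changes are treated in Karlin and Studden (1966). The duality for entropy families is that of Borwein and Lewis (1991). The two discs are the region that guarantees convergence of polynomial interpolation at arbitrary nodes (Krylov (1962), Chapter 12). The constant $3.591\ldots$ comes from the curve of Szegő (1924). Platte, Trefethen and Kuijlaars (2011) prove an impossibility theorem in a similar spirit for approximation from equispaced samples.

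## 2 The Monotone Interpolation Problem

By a quantile function we mean a nondecreasing, left-continuous, integrable function on $(0,1)$. Stochastic order is the pointwise order $Q\le\tilde Q$. We call $Q$ unimodal if it is continuous and, for some $c\in[0,1]$, concave on $(0,c)$ and convex on $(c,1)$.

Let $P_r$ be the shifted Legendre polynomials. For integrable $h$ and $k\ge2$, put
$$L_r(h)=\int_0^1hP_{r-1}\,du,\qquad L=(L_1,\dots,L_k).$$
Knowing $L(h)$ is the same as knowing $\int hp$ for all polynomials $p$ of degree less than $k$.

As in [S], let $\Psi$ consist of the $C^1$ quantile functions with $Q'>0$ that are unbounded at both ends. Fix $u_0\in(0,1)$. Let $\Psi_{u_0}$ consist of the $C^2$ members of $\Psi$ with $(u-u_0)Q''(u)>0$ for $u\ne u_0$. We work in two settings, indexed by $j$.

* **Smooth setting** ($j=0$). The data class is $\mathcal C=\Psi$, and every quantile function is an admissible fit.
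* **Unimodal setting** ($j=1$). The data class is $\mathcal C=\Psi_{u_0}$, and every unimodal quantile function, with any mode, is an admissible fit.

A test function is a $C^\infty$ function with compact support in $(0,1)\setminus\{u_0\}$. If $Q\in\mathcal C$ and $h$ is a test function, then $Q+sh\in\mathcal C$ for small $|s|$. Since $L$ maps the test functions onto $\mathbb R^k$, the range $\mathcal R=L(\mathcal C)$ is an open convex cone.

**Definition 1.** An *interpolating family* of order $k$ is any collection $(Q_l)_{l\in\mathcal R}$ of admissible fits with $L(Q_l)=l$.

A distortion is the distribution function $\Phi$ of a probability measure on $(0,1)$. Throughout, we assume that $\Phi(u)/u$ and $(1-\Phi(u))/(1-u)$ are bounded. The associated risk measure is
$$\rho(Q)=\int Q\,d\Phi.$$
Value-at-risk at level $\alpha$ has $\Phi=1_{[\alpha,1]}$. Expected shortfall has $\Phi(u)=(u-\alpha)_+/(1-\alpha)$. When $\Phi$ is smooth we write $\varphi=\Phi'$.

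**Definition 2.** The *fitted risk* of a family is $r(l)=\rho(Q_l)$. The *defect* of the family is the least $\eta\in[0,\infty]$ such that
$$r(L(\tilde Q))\ \ge\ r(L(Q))-\eta\int_0^1(\tilde Q-Q)\,du\qquad\text{for all }Q\le\tilde Q\text{ in }\mathcal C.$$
We denote by $\eta_k$ the infimum of the defects of all interpolating families of order $k$.

A family has defect zero exactly when its fitted risk is monotone.

To each quantile function we attach the measure $d\mu_Q=u(1-u)\,dQ$, of total mass $L_2(Q)$. Let $\mathcal H$ be the space of polynomials of degree at most $k$ that vanish at $0$ and $1$. For $H\in\mathcal H$ we have $\int H\,dQ=-\int QH'\,du$. Hence $(L_2,\dots,L_k)(Q)$ and the moments of $\mu_Q$ of degree at most $k-2$ determine each other linearly.

Integrating $Q(u)-Q(v)=\int(1_{a<u}-1_{a<v})\,dQ(a)$ against $d\Phi(u)\,dv$ gives
$$\rho(Q)=L_1(Q)+\int g\,d\mu_Q,\qquad g(u)=\frac{u-\Phi(u)}{u(1-u)}.\tag{1}$$
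The assumption on $\Phi$ justifies Fubini's theorem and makes $g$ bounded.

### 2.1 General Methodology

The lower bounds come from points near which every family must behave in the same way.

**Definition 3.** A quantile function $A$ is *rigid* if $L(A)\in\overline{\mathcal R}$ and $\rho(Q_n)\to\rho(A)$ for every sequence of admissible fits with $L(Q_n)\to L(A)$.

Positive multiples and translates of rigid functions are rigid. Constants are rigid by (1).

For $0\le\eta<\infty$ define
$$\Delta_k(\eta)=\Big\{p:\ \deg p<k,\quad p\ge-\eta\text{ on }[0,1],\quad\int_0^1p=1\Big\}.$$
Then $\Delta_k(\eta)=(1+\eta)\Delta_k(0)-\eta$. The Legendre expansion and $|P_r|\le1$ show that $p\le k^2$ for $p\in\Delta_k(0)$. Therefore $\Delta_k(\eta)$ is compact and convex, and
$$\max_{[0,1]}|p|\le(1+\eta)k^2\qquad\text{for }p\in\Delta_k(\eta).\tag{2}$$

**Lemma 1.** *If $\eta_k<\infty$ and $A,B$ are rigid, then*
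$$\rho(B)-\rho(A)\le\max_{p\in\Delta_k(\eta_k)}\int_0^1(B-A)p\,du.$$

*Proof.* Take a family with finite defect $\eta$, and put $\tilde r(l)=r(l)+\eta l_1$. Let $K$ be the convex cone of vectors $L(h)$, where $h$ is a nonnegative test function.

Suppose that $v=L(h)\in K$ and $l,\,l+v\in\mathcal R$. Each point of the segment between $l$ and $l+v$ is $L(Q)$ for some $Q\in\mathcal C$. For small $|s|$ the functions $Q+sh$ lie in $\mathcal C$, and they increase with $s$. So $\tilde r$ is locally nondecreasing along the segment, and
$$\tilde r(l)\le\tilde r(l+v).\tag{3}$$

Now let $c>\max_{p\in\Delta_k(0)}\int(B-A)p$, and put $v=L(A+c-B)$. If $v\notin K$, separation gives a nonzero polynomial $p\ge0$ of degree less than $k$ with $\int(A+c-B)p\le0$. This contradicts the choice of $c$, so $v\in K$.

Fix $l^0\in\mathcal R$. Since $\mathcal R$ is an open convex cone, it contains $L(B)+\varepsilon l^0$ and $L(A+c)+\varepsilon l^0$ for all $\varepsilon>0$. Apply (3) to these points and let $\varepsilon\to0$. Rigidity gives
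$$\rho(B)-\rho(A)\le(1+\eta)c-\eta\int(B-A).$$
Letting $c$ decrease to its bound proves the inequality with $\Delta_k(\eta)$. Its right side is continuous in $\eta$, so we may pass to the infimum $\eta_k$. ∎

The upper bounds come from counting crossings. A function has at most $i$ sign changes if it does not take strictly alternating signs at any $i+2$ increasing points.

**Lemma 2.** *Let $\Phi\in C^\infty[0,1]$. Let $E_k$ be the supremum of $\max_{[0,1]}|\varphi-p|$ over all polynomials $p$ of degree less than $k$ that interpolate $\varphi$ at $k$ nodes of $[0,1]$, counted with multiplicity. Suppose that the difference of any two members of an interpolating family is continuous and has at most $k-1$ sign changes. Then the defect of the family is at most $(E_k-\min\varphi)_+$.*

*Proof.* Let $Q\le\tilde Q$ be in $\mathcal C$, and put $D=Q_{L(\tilde Q)}-Q_{L(Q)}$. Choose $t_1,\dots,t_{k-1}\in[0,1]$ so that $D\omega$ has constant sign, where $\omega(u)=\prod(u-t_i)$. Unused nodes are placed at $0$.

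Newton's formula reads
$$\varphi(u)=q(u)+\varphi[t_1,\dots,t_{k-1},u]\,\omega(u),$$
where $q$ interpolates $\varphi$ at the $t_i$. By the mean value theorem for integrals there is $\xi\in[0,1]$ with
$$\int D\varphi=\int Dp,\qquad p=q+\varphi[t_1,\dots,t_{k-1},\xi]\,\omega.$$
The polynomial $p$ has degree less than $k$ and interpolates $\varphi$ at $t_1,\dots,t_{k-1},\xi$. Since $L(D)=L(\tilde Q-Q)$,
$$\int D\varphi=\int(\tilde Q-Q)p\ \ge\ (\min\varphi-E_k)\int(\tilde Q-Q).\qquad∎$$

From now on we write
$$m=\lfloor k/2\rfloor-1-j.$$

## 3 Smooth Distributions

### 3.1 Rigid quantile functions

**Lemma 3.** *In the smooth setting, a nondecreasing step function $A$ with at most $m$ jumps, all at continuity points of $\Phi$, is rigid.*

*Proof.* Smoothing $A$ and adding a small multiple of a member of $\Psi$ shows that $L(A)\in\overline{\mathcal R}$.

Let $L(Q_n)\to L(A)$. The measures $\mu_{Q_n}$ are bounded. Any weak limit $\mu$ on $[0,1]$ has the moments of $\mu_A$ up to degree $k-2\ge2m$. If the $a_i$ are the jump points, then $\int\prod(u-a_i)^2\,d\mu=0$. So $\mu$ is carried by the $a_i$, and the moments force $\mu=\mu_A$. Since $g$ is bounded and continuous at the $a_i$, (1) gives $\rho(Q_n)\to\rho(A)$. ∎

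### 3.2 Parametric Models

Let $b$ be positive and continuous on $(0,1)$, not integrable at either end, and such that $u(1-u)b(u)$ is bounded. An example is $b(u)=1/(u(1-u))$. For $H\in\mathcal H$, define $Q_H\in\Psi$, up to an additive constant, by
$$Q_H'(u)=b(u)\exp\{b(u)H(u)\}.\tag{4}$$
This is the Boltzmann–Shannon family of [S, Section 3.3], with $b$ the absolute value of the growth function. Its interpolation property is due to [S]. We include a short proof, which will also serve under unimodality.

**Proposition 1.** *Let $Q$ be a quantile function with at least $k-1$ points of increase in $(0,1)$. Exactly one member of (4) has the L-moments $L(Q)$. The difference of two members has at most $k-1$ sign changes.*

*Proof.* The function $Z(H)=\int e^{bH}\,du$ is smooth and strictly convex on $\mathcal H$. Its derivative in the direction $\tilde H$ is $\int\tilde H\,dQ_H$.

Consider $Z(H)-\int H\,dQ$ along a ray $tH$, where $H\ne0$ and $t\to\infty$. If $H$ is positive somewhere, $Z$ grows exponentially. Otherwise $\int H\,dQ<0$, because $H$ has at most $k-2$ zeros in $(0,1)$. So this convex function tends to infinity on every ray, and it has exactly one critical point. That point matches $L_2,\dots,L_k$, and the additive constant matches $L_1$.

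The derivative of $Q_{H_1}-Q_{H_2}$ has the sign of $H_1-H_2$, so it has at most $k-2$ sign changes. The last assertion follows from the mean value theorem. ∎

## 4 Unimodality Constraints

### 4.1 Rigid unimodal quantiles

Let $Q$ be unimodal with mode $c$. As in [S, Section 5.1], the monotonicity of $Q'$ on each side of $c$ gives positive measures $\sigma^-$ on $(0,c]$ and $\sigma^+$ on $[c,1)$ such that
$$Q'=\int1_{(0,s)}\,d\sigma^-(s)+\int1_{(s,1)}\,d\sigma^+(s)\quad\text{a.e.}\tag{5}$$

**Lemma 4.** *In the unimodal setting, let $k\ge4$. Let $A$ be continuous, nondecreasing and piecewise linear, concave to the left of $u_0$ and convex to the right. If $A$ has at most $m$ knots, none at $u_0$, then $A$ is rigid.*

*Proof.* Smoothing the knots and adding a small multiple of a member of $\Psi_{u_0}$ shows that $L(A)\in\overline{\mathcal R}$.

For unimodal $Q$, put $\nu_Q^\pm=s^2(1-s)^2\sigma^\pm$ and $\nu_Q=\nu_Q^+-\nu_Q^-$. Both $\int_0^su(1-u)\,du$ and $\int_s^1u(1-u)\,du$ are at least $s^2(1-s)^2/2$. By (5), the measures $\nu_Q^\pm$ therefore have mass at most $2L_2(Q)$. Since $\int_0^{1/2}u(1-u)\,du=1/12$, (5) also gives, for $\delta\le1/2$,
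$$\nu_Q^+([0,\delta])+\nu_Q^-([1-\delta,1])\le12\,\delta^2L_2(Q).\tag{6}$$

Suppose that $|H(u)|\le Cu(1-u)$ and $\int_0^1H=0$. Then (5) yields
$$\int H\,dQ=\int G\,d\nu_Q,\qquad G(s)=-\frac1{s^2(1-s)^2}\int_0^sH,$$
where $G$ is bounded and continuous on $(0,1)$. This has two consequences.

First, every polynomial $G$ of degree at most $k-3$ arises from some $H\in\mathcal H$. So the moments of $\nu_Q$ up to that degree are linear functions of $L(Q)$.

Second, take $H=u-\Phi(u)-\beta u(1-u)$, with $\beta$ chosen to make $\int H=0$. Then (1) becomes
$$\rho(Q)=L_1(Q)+\beta L_2(Q)+\int G_\Phi\,d\nu_Q,\tag{7}$$
with $G_\Phi$ bounded and continuous on $(0,1)$.

Now let $Q_n$ be unimodal with modes $c_n$, and let $L(Q_n)\to L(A)$. Along a subsequence, $c_n\to c$ and $\nu_{Q_n}^\pm\to\nu^\pm$ weakly on $[0,1]$. The measure $\nu=\nu^+-\nu^-$ satisfies $(s-c)\nu\ge0$. It has the moments of $\nu_A$ up to degree $k-3\ge2m+1$, and $\nu_A$ is carried by the knots $a_i$. Hence
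$$\int(s-c)\prod(s-a_i)^2\,d\nu=0.$$
It follows that $\nu$ is carried by the knots and $c$. These are at most $m+1$ points, so the moments force $\nu=\nu_A$.

In particular $\nu$ has no atom at $0$ or $1$. By (6), $\nu^+(\{0\})=\nu^-(\{1\})=0$. So neither $\nu^+$ nor $\nu^-$ charges an end point, and we may pass to the limit in (7). Every subsequence has a further subsequence of this kind, so $\rho(Q_n)\to\rho(A)$. ∎

For $k=4$ and $k=5$ the lemma allows no knots. The following example covers these orders.

**Lemma 5.** *There is $a_0\in(0,u_0)$, depending only on $u_0$, such that $A(u)=-(a-u)_+$ is rigid in the unimodal setting for all $0<a<a_0$ and $k\ge4$.*

*Proof.* As before, $L(A)\in\overline{\mathcal R}$. Let $\pi_s^-$ and $\pi_s^+$ be the probability measures proportional to $u(1-u)\,du$ on $(0,s)$ and $(s,1)$, with $\pi_0^-=\delta_0$ and $\pi_1^+=\delta_1$. They depend weakly continuously on $s\in[0,1]$. By (5), $\mu_Q$ is a positive mixture of them whenever $Q$ is unimodal. By compactness, the same holds for any weak limit $\mu$ of $\mu_{Q_n}$, where the $Q_n$ are unimodal and $L(Q_n)\to L(A)$.

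Put $G(u)=(u-a)(u-a')$ and $I(s)=\int_0^su(1-u)G\,du$, choosing $a'\in(0,a)$ so that $I(a)=0$. The function $I$ increases on $[0,a']$, decreases on $[a',a]$ and increases on $[a,1]$. As $a\to0$ we have $I(a')\to0$ and $I(1)\to1/20$.

For small $a$, therefore, $I(s)>0$ for $s\ne0,a$, and $I(1)>I(s)$ for $s<1$. Also $G(0)>0$ and $G(1)>0$. So $G$ has positive integral against every one of the measures $\pi_s^\pm$ except $\pi_a^-$.

Since $k\ge4$, we have $\int G\,d\mu=\int G\,d\mu_A=0$. Thus $\mu$ is a multiple of $\pi_a^-$, and comparing masses gives $\mu=\mu_A$. The function $g$ is bounded and continuous $\mu_A$-almost everywhere, so (1) completes the proof. ∎

### 4.2 Parametric Solutions

In [S] the slope $Q'(u_0)$ is a nuisance parameter, fixed by a separate rule. We give it an entropy term of its own, which yields the crossing bound needed in Lemma 2.

For $a<u_0$ put $d(a)=a$ and $T_H(a)=a^{-2}\int_0^aH$. For $a>u_0$ put $d(a)=1-a$ and $T_H(a)=(1-a)^{-2}\int_a^1H$. The function $T_H$ is bounded for $H\in\mathcal H$. Define $Q_H\in\Psi_{u_0}$, up to an additive constant, by
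$$Q_H'(u_0)=\exp\int_0^1H,\qquad Q_H''(a)=\frac{a-u_0}{d(a)^2}\exp T_H(a).\tag{8}$$

**Proposition 2.** *For each $Q\in\Psi_{u_0}$, exactly one member of (8) has the L-moments $L(Q)$. The difference of two members has at most $k-1$ sign changes.*

*Proof.* By Fubini's theorem, every $Q\in\Psi_{u_0}$ satisfies
$$\int H\,dQ=Q'(u_0)\int_0^1H+\int_0^1T_H(a)\,d(a)^2|Q''(a)|\,da.$$
Hence $\int\tilde H\,dQ_H$ is the derivative, in the direction $\tilde H$, of the strictly convex function
$$Z(H)=\exp\int_0^1H+\int_0^1|a-u_0|\,e^{T_H(a)}\,da.$$
Let $H\ne0$. If $\int H>0$, or if $T_H$ is positive somewhere, then $Z(tH)$ grows exponentially. Otherwise $\int H\,dQ<0$. Existence and uniqueness follow as in Proposition 1.

Let $D$ be the difference of two members, with parameters $H_1$ and $H_2$. We may assume that $H=H_1-H_2\ne0$. Put $I(a)=\int_0^aH$. By (8):

* $D'(u_0)$ has the sign of $I(1)$;
* for $a<u_0$, $D''(a)$ has the sign of $-I(a)$;
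* for $a>u_0$, $D''(a)$ has the sign of $I(1)-I(a)$.

We claim that $H$ is positive somewhere in each component $(s,t)$ of $\{D'>0\}$. It suffices to find $s\le s'<t'\le t$ with $I(s')<I(t')$. If $s=0$, take $s'=0$. Otherwise $D'(s)=0$, and we take $s'>s$ close to $s$ with $D''(s')>0$. Likewise take $t'=1$ if $t=1$, and otherwise take $t'<t$ close to $t$ with $D''(t')<0$. There are three cases.

* If $t\le u_0$, then $I(s')\le0<I(t')$.
* If $s\ge u_0$, then $I(s')<I(1)\le I(t')$.
* If $s<u_0<t$, then $I(s')\le0<I(1)\le I(t')$.

This proves the claim. In the same way, $H$ is negative somewhere in each component of $\{D'<0\}$. So $D'$ has no more sign changes than $H$ has in $(0,1)$, which is at most $k-2$. Therefore $D$ has at most $k-1$. ∎

We call (4) and (8) the *entropy family* of the respective setting, and denote its defect by $\eta_k^*$. Lemma 2 gives, for $\Phi\in C^\infty[0,1]$,
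$$\eta_k\le\eta_k^*\le(E_k-\min\varphi)_+.\tag{9}$$

## 5 Solvability Conditions

### 5.1 Polynomial interpolation of the distortion

We now treat both settings together. Put $e_a=1_{(0,a]}$ if $j=0$, and $e_a(u)=(a-u)_+$ if $j=1$. Define
$$\Lambda(a)=\int e_a\,d\Phi,\qquad Jp(a)=\int e_a\,p\,du.$$
Thus $\Lambda=\Phi$ if $j=0$, and $\Lambda(a)=\int_0^a\Phi$ if $j=1$. The polynomial $Jp$ is the $(j+1)$-fold integral of $p$ from $0$. A point of $(0,1)\setminus\{u_0\}$ is *regular* if $\Lambda$ is continuous there. All but countably many points are regular.

**Proposition 3.** *Let $k\ge4$ and $\eta_k<\infty$. Each of the following requirements is met by some $p\in\Delta_k(\eta_k)$.*

*(a) $Jp(a)=\Lambda(a)$ at a given regular point $a<a_0$.*

*(b) $Jp=\Lambda$ at $m$ given regular points. If $\Lambda$ is differentiable at all of them, one can also require $(Jp)'=\Lambda'$ there.*

*(c) $p-\varphi$ vanishes to order at least $k-7$ at a given $a\in[0,1]$, provided that $k\ge8$ and $\Phi\in C^\infty[0,1]$.*

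*Proof.* (a) The functions $0$ and $-e_a$ are rigid. Applying Lemma 1 in both directions places $\Lambda(a)$ between the minimum and the maximum of $Jp(a)$ over the convex set $\Delta_k(\eta_k)$.

(b) Let $a_1,\dots,a_m$ be the points. Any combination $\sum c_ie_{a_i}$ can be written as $B-A$ with $A$ and $B$ rigid, as follows. If $j=0$, put the terms with $c_i<0$ into $B$, and the negatives of the other terms into $A$. If $j=1$, put the terms with $c_i(a_i-u_0)>0$ into $B$ and the negatives of the others into $A$, and add the same large multiple of $u$ to both. Lemmas 3 and 4 apply, and Lemma 1 gives
$$\sum c_i\Lambda(a_i)\le\max_{p\in\Delta_k(\eta_k)}\sum c_i\,Jp(a_i).$$
Since the $c_i$ are arbitrary, the vector $(\Lambda(a_i))_i$ belongs to the compact convex set of vectors $(Jp(a_i))_i$.

For the derivatives, consider
$$\sum_i\Big(c_ie_{a_i}+c_i'\,\frac{e_{a_i+\varepsilon}-e_{a_i}}\varepsilon\Big),$$
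where $\varepsilon$ is small and all the points $a_i+\varepsilon$ are regular. If $c_i'\ne0$, the coefficients at $a_i$ and $a_i+\varepsilon$ have opposite signs, and the two points lie on the same side of $u_0$. So one term goes to $A$ and the other to $B$. Each of $A$ and $B$ still has at most $m$ jumps or knots. Apply Lemma 1 and let $\varepsilon\to0$ to obtain
$$\sum\big(c_i\Lambda(a_i)+c_i'\Lambda'(a_i)\big)\le\max_{p\in\Delta_k(\eta_k)}\sum\big(c_i\,Jp(a_i)+c_i'(Jp)'(a_i)\big).$$
The conclusion follows as before.

(c) Let the $m$ points in (b) tend to $a$, and take a convergent subsequence of the polynomials. By Rolle's theorem, the limit $p$ makes $Jp-\Lambda$ vanish to order $2m$ at $a$. Hence $p-\varphi$ vanishes to order $2m-j-1\ge k-7$. ∎

### 5.2 The growth of the optimal defect

Put $w(a)=\max(a,1-a)$. Suppose that $\Phi$ is real analytic on the closed interval $[0,1]$. Let $R(a)$ be the radius of convergence of its Taylor series at $a$, and define
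$$\kappa=\sup_{0\le a\le1}\frac{w(a)}{R(a)}.$$
For all other distortions put $\kappa=\infty$. Finally, let
$$\Omega=\{z:|z|<1\}\cup\{z:|z-1|<1\}.$$

**Theorem 1.** *In either setting,*
$$\limsup_{k\to\infty}(1+\eta_k)^{1/k}=\limsup_{k\to\infty}(1+\eta_k^*)^{1/k}=\max(1,\kappa).$$
*This value is $1$ if and only if $\Phi$ extends holomorphically to $\Omega$. In particular, such an extension is necessary for monotone families to exist for all large $k$.*

*If $\Phi$ extends holomorphically to a neighbourhood of $\overline\Omega$ and $\varphi>0$ on $[0,1]$, then the entropy family has defect zero for all large $k$.*

*Proof.* **Lower bound.** Suppose that $\limsup(1+\eta_k)^{1/k}<\theta<\infty$, so that $\theta>1$. We must show that $\kappa\le\theta$.

We first prove that $\Phi$ is smooth. Given $i\ge1$, choose $k$ with $m>i$ and $\eta_k<\infty$. By Proposition 3(b), each divided difference of $\Lambda$ of order $i$ at regular points equals that of $Jp$ for some $p$ in the compact set $\Delta_k(\eta_k)$. These divided differences are therefore bounded. The case $i=1$ shows that the monotone function $\Lambda$ is continuous, so the bounds extend to all points. The mollifications of $\Lambda$ then have uniformly bounded derivatives of each order. By the Arzelà–Ascoli theorem, $\Lambda$ is smooth with bounded derivatives of all orders. Hence $\Phi\in C^\infty[0,1]$.

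Fix $a\in[0,1]$. For all large $k$, let $p_k$ be given by Proposition 3(c). In what follows, the constants $C$ depend on neither $a$ nor $k$. By (2), $|p_k|\le Ck^2\theta^k$ on $[0,1]$. The contact condition gives
$$p_{k+1}(z)-p_k(z)=(z-a)^{k-7}S_k(z),\qquad\deg S_k\le7.$$

Take the subinterval of $[0,1]$ of length $1/k$ that adjoins an end point farthest from $a$. On it, $|u-a|\ge w(a)(1-2/k)$, and so
$$|S_k|\le Ck^2\big(\theta/w(a)\big)^{k-7}.$$
Apply Lagrange's formula to $S_k$ at eight equally spaced points of this subinterval. The bound extends to $|z|\le2$ at the cost of a factor $Ck^7$. Thus
$$|p_{k+1}(z)-p_k(z)|\le Ck^9\Big(\frac{\theta|z-a|}{w(a)}\Big)^{k-7},\qquad|z|\le2.$$

It follows that $p_k$ converges locally uniformly in $|z-a|<w(a)/\theta$. The limit has the same Taylor coefficients at $a$ as $\varphi$. It is bounded on $|z-a|\le1/(4\theta)$ by a constant independent of $a$. Cauchy's inequalities give
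$$|\varphi^{(i)}(a)|\le C\,i!\,(4\theta)^i\qquad\text{for all }a\in[0,1],\ i\ge0.$$
So $\Phi$ is real analytic on $[0,1]$, and $R(a)\ge w(a)/\theta$. This proves $\kappa\le\theta$.

**Upper bound.** Let $\kappa<\theta<\infty$. The Taylor series of $\varphi$ at the points of $[0,1]$ define one holomorphic function on the union $V$ of their discs of convergence. Indeed, two such discs that overlap share an interval of $[0,1]$, on which both series equal $\varphi$.

The set $U=\bigcup_a\{z:|z-a|\le w(a)/\theta\}$ is a compact subset of $V$. Choose a cycle $\Gamma$ in $V\setminus U$ for which Cauchy's formula holds on $U$. Let $p$ interpolate $\varphi$ at $t_1,\dots,t_k\in[0,1]$. Hermite's formula gives
$$\varphi(u)-p(u)=\frac1{2\pi i}\int_\Gamma\frac{\varphi(z)}{z-u}\prod_{r=1}^k\frac{u-t_r}{z-t_r}\,dz.$$
For $u\in[0,1]$ and $z\in\Gamma$ we have $|u-t_r|\le w(t_r)$ and $|z-t_r|\ge w(t_r)/\theta$. Therefore
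$$E_k\le C\theta^k.\tag{10}$$
Together with (9) and the lower bound, this proves the formula.

**The two discs.** Every disc $|z-a|<w(a)$ lies in $\Omega$, so a holomorphic extension to $\Omega$ implies $\kappa\le1$. Conversely, if $\kappa\le1$, the Taylor series at $0$ and $1$ provide the extension.

An extension to a neighbourhood of $\overline\Omega$ gives $\kappa<1$. We may then take $\theta<1$ in (10). If also $\min\varphi>0$, then (9) gives $\eta_k^*=0$ for all large $k$. ∎

**Remark 1.** For $\beta>1$, the proportional odds distortion $\Phi(u)=u/(\beta-(\beta-1)u)$ has a single pole, at $\beta/(\beta-1)$. Hence $\kappa=\beta-1$. If $\beta<2$, the entropy family is monotone for all large $k$. If $\beta>2$, the optimal defect has upper growth rate $\beta-1>1$, although the risk measure is coherent and its weight is positive and analytic.

**Remark 2.** A unimodal family that covers the range with unknown mode, as in [S, Section 6.2], restricts to an interpolating family on $L(\Psi_{u_0})$. All our lower bounds on $\eta_k$ in the unimodal setting therefore apply to it. Our upper bounds in that setting assume that $u_0$ is prescribed.

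**Remark 3.** The defect is a worst case over the whole attainable range, which is the range covered in [S]. The lower bounds use points near its boundary, and they need not hold for a family that covers only part of it. Theorem 1 does not decide whether the defect is eventually zero when $\kappa=1$, or when $\kappa<1$ and $\varphi$ has a zero in $[0,1]$.

## 6 Calibration of Standard Risk Measures

### 6.1 Value-at-risk and expected shortfall

For these measures the obstruction appears at the orders used in practice.

**Theorem 2.** *Let $\rho$ be value-at-risk or expected shortfall, at any level $\alpha\in(0,1)$. In either setting:*

*(a) $\eta_k>0$ for $k\ge4$.*

*(b) $\eta_k=\infty$ for $k\ge6+2j$.*

*(c) For value-at-risk and $k=2,3$, there is an interpolating family contained in $\mathcal C$ with defect zero.*

*Proof.* (a) Suppose that $\eta_k=0$, and take $a<\min(\alpha,a_0)$. Proposition 3(a) gives a polynomial $p\ge0$ with $\int p=1$ and $Jp(a)=\Lambda(a)=0$. Then $p$ vanishes on $(0,a)$, which is impossible.

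(b) Here $m\ge2$, and $\Lambda(u)=c(u-\alpha)_+^i$ for some $c>0$ and $i\in\{0,1,2\}$. The case $i=0$ stands for a step. Suppose that $\eta_k<\infty$. Proposition 3(b) gives polynomials $P=Jp$, from a fixed compact set, that agree with $\Lambda$ in value and slope at $\alpha\pm\varepsilon$. Since $P$ has a double zero at $\alpha-\varepsilon$, Taylor's formula gives
$$P(\alpha+\varepsilon)=O(\varepsilon^2),\qquad P(\alpha+\varepsilon)-\varepsilon P'(\alpha+\varepsilon)=O(\varepsilon^3).$$
The first relation fails for $i=0,1$. For $i=2$, the left side of the second equals $-c\varepsilon^2$, so that relation fails.

(c) Let $k=3$. Since $L_3(Q)=\int(2u-1)\,d\mu_Q$, formula (1) gives
$$N(Q):=Q(\alpha)-L_1(Q)+L_3(Q)=\int\big(g(u)+2u-1\big)\,d\mu_Q.$$
Here $g(u)=1/(1-u)$ for $u<\alpha$, and $g(u)=-1/u$ for $u\ge\alpha$. So the integrand is positive on $(0,\alpha)$, is negative on $[\alpha,1)$, and tends to $0$ at both ends.

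Consider the convex planar set
$$\{(L_3(Q),N(Q)):Q\in\mathcal C,\ L_2(Q)=1\}.$$
Its closure contains the points given by the normalized ramps $-(a-u)_+$ for small $a$, and $(u-a)_+$ for $a$ near $1$. The first kind lie above the horizontal axis and tend to $(-1,0)$. The second kind lie below it and tend to $(1,0)$. So the open segment joining $(-1,0)$ and $(1,0)$ is interior to the closure, and by convexity it lies in the set itself.

Since $|l_3|<l_2$ on $\mathcal R$, translation and scaling give, for each $l\in\mathcal R$, a fit $Q_l\in\mathcal C$ with $N(Q_l)=0$. The fitted risk is
$$r(L(Q))=L_1(Q)-L_3(Q)=\int_0^16u(1-u)Q(u)\,du,$$
which is monotone. For $k=2$, use the members with $l_3=0$. ∎

### 6.2 Empirical L-moments

As in [S], the empirical L-moments of a sample are those of its empirical quantile function. By Proposition 1, they lie in $L(\Psi)$ whenever the sample consists of $n\ge k$ distinct values. Monotonicity already fails for such samples.

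**Theorem 3.** *Let $\rho$ be value-at-risk or expected shortfall at level $\alpha$. Let $k\ge4$ and $n>k/\alpha$. For every interpolating family in the smooth setting, there is a sample of $n$ distinct values in which raising a single observation strictly lowers the fitted risk.*

*Proof.* Suppose not. Identify vectors of $\mathbb R^n$ with step functions on the cells $((i-1)/n,i/n]$. Let $\mathcal R_n\subset\mathcal R$ be the convex set of L-moment vectors of strictly increasing samples.

If $h\ge0$ is such a step function and $l,\,l+L(h)\in\mathcal R_n$, then $r(l)\le r(l+L(h))$. This follows as (3) did, because a small multiple of $h$ can be added to a strictly increasing sample one observation at a time.

A polynomial of degree less than $k$ with zero integral on each of the first $k$ cells has $k$ zeros, so it vanishes. Hence the indicators of these cells have linearly independent L-moment vectors. There is therefore a step function $h_0$, supported on $(0,k/n]$, with $L(h_0)=L(1)$.

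Choose $t>\max|h_0|$, and put $A=-t\,1_{(0,k/n]}$ and $B=-1$. Then $L(B)-L(A)=L(h)$, where $h=t\,1_{(0,k/n]}-h_0\ge0$. For any strictly increasing sample $X$ and any $\varepsilon>0$, we obtain
$$r(L(A+\varepsilon X))\le r(L(B+\varepsilon X)).$$
By Lemma 3, the two sides tend to $\rho(A)=0$ and $\rho(B)=-1$ as $\varepsilon\to0$. This is a contradiction. ∎

### 6.3 The exponential spectral measure

A standard smooth example of the spectral measures of Acerbi (2002) has the weight
$$\varphi(u)=\frac{\gamma e^{\gamma u}}{e^\gamma-1},$$
where $\gamma>0$ measures risk aversion. Theorem 1 shows that high orders give a monotone fit. We now find how high the order must be. Let $x_*=0.27846\ldots$ be the positive root of $xe^{1+x}=1$, so that $1/x_*=3.591\ldots$

**Theorem 4.** *For this risk measure, in either setting:*

*(a) If $k\ge\gamma/x_*$, the entropy family has defect zero.*

*(b) For each $\varepsilon\in(0,1)$ and all sufficiently large $\gamma$, we have $\eta_k>0$ whenever $4\le k\le(1-\varepsilon)\gamma/x_*$.*

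*Proof.* (a) Put $x=\gamma/k\le x_*$. The interpolation remainder and $k!\ge(k/e)^k$ give
$$E_k\le\frac{\gamma^ke^\gamma}{k!}\,\varphi(0)\le(xe^{1+x})^k\varphi(0)\le\min\varphi.$$
Now apply (9).

(b) Suppose that $\eta_k=0$ along a sequence of pairs with $\gamma\to\infty$ and $4\le k\le(1-\varepsilon)\gamma/x_*$.

We first show that $\gamma/k$ is bounded. Fix $a<a_0$, and take $p\ge0$ from Proposition 3(a). Then $0\le Jp\le\Lambda(a)\le e^{-\gamma(1-a)}$ on $[0,a]$. Chebyshev's bound for the growth of a polynomial, followed by Markov's inequality, gives
$$1\le\max_{[0,1]}p\le4(k+1)^4(4/a)^{k+1}e^{-\gamma(1-a)}.$$
So $\gamma=O(k)$. Along a subsequence, $k\to\infty$ and $\gamma/k\to\xi$, where $x_*<\xi<\infty$.

Put $n=k-7$, and now take $p$ from Proposition 3(c) at the point $1$. Define
$$F(x)=\frac{p(1-x)}{\varphi(1)}-e^{-\gamma x},\qquad0\le x\le1.$$
Both $p$ and $\varphi$ are probability densities, so $\int F=0$ and $F\ge-e^{-\gamma x}$. By Taylor's formula,
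$$F(x)=x^n\big(S(x)-\sigma h_n(x)\big),$$
where $\deg S\le6$ and
$$\sigma=\frac{(-\gamma)^n}{n!},\qquad h_n(x)=n\int_0^1(1-t)^{n-1}e^{-\gamma xt}\,dt.$$
We have $0<h_n\le1$. The substitution $t=s/n$ shows that $h_n(x)\to1/(1+\xi x)$ uniformly on $[0,1]$.

Put $M=\max_{[0,1]}|S|+|\sigma|$, and fix $\delta\in(0,1)$. The functions $1,x,\dots,x^6$ and $1/(1+\xi x)$ are linearly independent on $[1-\delta^2,1]$. By equivalence of norms and uniform convergence, there is $c>0$ such that, for large $n$,
$$\int_0^1|F|\ge c\,(1-\delta^2)^nM.$$
On the other hand $\int|F|=2\int F_-$, where $F_-$ is the negative part of $F$. Splitting this integral at $1-\delta$ gives
$$\int_0^1|F|\le2(1-\delta)^nM+2e^{-\gamma(1-\delta)}.$$
For large $n$, the first term is at most half of the lower bound. Since $M\ge\gamma^n/n!$, we obtain
$$c\,(1-\delta^2)^n\frac{\gamma^n}{n!}\le4e^{-\gamma(1-\delta)}.$$
Take $n$-th roots and pass to the limit. This gives $(1-\delta^2)e\xi\le e^{-\xi(1-\delta)}$. Letting $\delta\to0$ yields $\xi e^{1+\xi}\le1$, contrary to $\xi>x_*$. ∎

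### 6.4 Subadditivity

Quantile functions add under comonotone sums. A subadditive procedure must therefore satisfy
$$r(l+l')\le r(l)+r(l')\qquad\text{for all }l,l'\in\mathcal R.\tag{11}$$
For smooth families, this holds only when the risk can be read directly from the L-moments.

**Proposition 4.** *In the smooth setting, let $k\ge4$, and take an interpolating family with at least one member in $\Psi$. Then (11) holds if and only if $\Phi$ is a polynomial of degree at most $k$.*

*Proof.* For such a polynomial, $r$ is linear.

Conversely, assume (11). Let $Q\in\Psi$ and $l=L(Q)$. We use the theorem of Richter (1957): the integrals of finitely many integrable functions against a finite measure are reproduced by a positive measure with finitely many atoms, which can be taken in any set of full measure.

Apply it to $\mu_Q$ and the functions $1,u,\dots,u^{k-2},g$, with atoms at continuity points of $\Phi$. We obtain quantile functions $A_1,\dots,A_N$, each with one jump, such that $\sum L(A_i)=l$ and $\sum\rho(A_i)=\rho(Q)$. By (11) and Lemma 3,
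$$r(l)\le\sum_{i=1}^Nr\Big((1-\varepsilon)L(A_i)+\frac\varepsilon Nl\Big)\longrightarrow\rho(Q)\qquad\text{as }\varepsilon\to0.$$
Thus $r(L(Q))\le\rho(Q)$ for every $Q\in\Psi$.

Now take a member $Q_l\in\Psi$. Apply this inequality to $Q_l\pm sh$, where $h\in C_c^\infty(0,1)$, $L(h)=0$ and $s$ is small. It gives $\int h\,d\Phi=0$. Hence $d\Phi$ is a linear combination of the measures $P_{r-1}(u)\,du$ with $1\le r\le k$. ∎

## References

[S] The source paper: a manuscript on the interpolation of L-moments by maximum entropy families of quantile functions, with and without unimodality constraints.

Acerbi, C. (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking and Finance* 26, 1505–1518.

Aichele, M., Cialenco, I., Jelito, D. and Pitera, M. (2025). Coherent estimation of risk measures. arXiv:2510.05809.

Borch, K. (1969). A note on uncertainty and indifference curves. *Review of Economic Studies* 36, 1–4.

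Borwein, J. M. and Lewis, A. S. (1991). Duality relationships for entropy-like minimization problems. *SIAM Journal on Control and Optimization* 29, 325–338.

Cont, R., Deguest, R. and Scandolo, G. (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance* 10, 593–606.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *Journal of the Royal Statistical Society B* 52, 105–124.

Hosking, J. R. M. (2007). Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. *Journal of Statistical Planning and Inference* 137, 2870–2891.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Klemeš, V. (2000). Tall tales about tails of hydrological distributions, I and II. *Journal of Hydrologic Engineering* 5, 227–239.

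Krylov, V. I. (1962). *Approximate Calculation of Integrals*. Macmillan.

Platte, R. B., Trefethen, L. N. and Kuijlaars, A. B. J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review* 53, 308–318.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik* 3, 147–162.

Szegő, G. (1924). Über eine Eigenschaft der Exponentialreihe. *Sitzungsberichte der Berliner Mathematischen Gesellschaft* 23, 50–64.

Yitzhaki, S. (1982). Stochastic dominance, mean variance, and Gini's mean difference. *American Economic Review* 72, 178–185.
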